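# Surrogate Rademacher Complexity: Risk bounds can be a logarithm sharper, and no more, with or without unlabeled samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far Rademacher risk bounds for two-label problems can be improved, when a bound is judged by its largest overestimate over the class and by the worst distribution of the labels. The benchmark is the smallest Rademacher Complexity obtainable by replacing each hypothesis with a surrogate and paying for their $L_1$ distance. With $n$ labeled samples, no procedure beats this benchmark by more than a factor $O(\log n)$, up to an additive $1/n$, even with unlimited unlabeled samples. For all large $n$ we construct a class of real-valued hypotheses and a marginal on which a factor $\Omega(\log n)$ is gained under the soft loss, by a bound that is valid for every distribution and uses no unlabeled samples. For the hard loss and a known marginal, we gain a factor $\Omega(\log n/\log\log n)$.

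*Keywords:* Statistical learning theory; Performance estimation; Rademacher Complexity; Unlabeled samples; Lower bounds

## 1. Introduction

Rademacher bounds estimate the generalization error by adding a complexity term to the empirical error (Bartlett & Mendelson, 2002; Bartlett, Bousquet, & Mendelson, 2005). Anguita, Ghio, Oneto, and Ridella (2011) used unlabeled samples to sharpen the global bounds, and Oneto, Ghio, Ridella, and Anguita (2015) extended this approach to local ones. Unlabeled samples also allow a hypothesis to be replaced by a simpler one that rarely disagrees with it (Benedek & Itai, 1991; Buescher & Kumar, 1996; Bazinet, Zantedeschi, & Germain, 2026). All these methods estimate the risk by an empirical average. It is natural to ask how much an arbitrary procedure could gain over them.

Neighboring results suggest that the gain might be only a constant. Affine estimators of one linear functional in Gaussian noise are minimax up to a constant (Donoho, 1994). For an unconstrained mean and an arbitrary norm, Depersin and Lecué (2022) closed the gap between the Sudakov lower bound and the Gaussian width left by Lugosi and Mendelson (2019), and showed that the width is the correct rate. For constrained signals, Juditsky and Nemirovski (2020) proved that combining many linear estimates is, in several settings, optimal up to logarithmic factors. Guarantees that must be certified from the data have been studied by Gollakota, Klivans, and Kothari (2023) and by Dughmi and Pour (2026), with polynomial gaps in the sample size. To our knowledge, none of these works decides whether a logarithm can actually be gained in our problem.

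In this paper we show that it can, and that nothing more can. Let $W_n$ be the width of the best risk bound that holds simultaneously over the class, for a known marginal and the worst distribution of the labels. Let $\Gamma_n$ be the Surrogate Rademacher Complexity, which describes what empirical averages can achieve. We first prove that
$$\Gamma_n\le 78\,W_n\log_2(2/W_n).$$
We then show that this inequality is sharp up to a constant for the soft loss, and we obtain a ratio $\Gamma_n/W_n$ of order at least $\log n/\log\log n$ for the hard loss.

The constructions are the main contribution. A Rademacher Complexity pays once for each scale of the class. In our examples the labels at the fine scales reveal which few hypotheses matter at the coarse scales, so that a nonlinear procedure pays for only a bounded number of scales.

## 2. The learning framework

Let $\mathcal Y=\{\pm1\}$, and let $\mathcal H$ be a countable set of measurable functions $h:\mathcal X\to[-1,1]$. We use the soft loss $\ell(h(x),y)=(1-yh(x))/2$, which is the hard (0/1) loss when $h$ is $\pm1$-valued. A distribution $\mu$ on $\mathcal X\times\mathcal Y$ is described by its marginal $\nu$ and by $\eta(x)=\mathbb E[Y\mid X=x]$. We write $\nu(f)=\int f\,d\nu$ and $\|f\|^2=\nu(f^2)$. The generalization error is
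$$L(h)=\frac{1-\kappa(h)}2,\qquad \kappa(h)=\mathbb E\,Yh(X)=\nu(\eta h),$$
and $\hat L_n(h)$ is the empirical error on $n$ independent labeled samples.

When $\nu$ is known, the soft loss is no restriction. Any loss with values in $[0,1]$ is the soft loss of $x\mapsto\ell(h(x),-1)-\ell(h(x),1)$ plus a function of $x$ alone, whose mean is known.

### 2.1. Definitions

A *procedure* is a possibly randomized rule that maps the labeled sample to numbers $B(h)$, $h\in\mathcal H$.

**Definition 2.1.** A procedure has *width* $\varepsilon$ at $\mu$ if, with probability at least $9/10$,
$$L(h)\le B(h)\le L(h)+\varepsilon\qquad\text{for all }h\in\mathcal H .$$
The optimal width $W_n=W_n(\mathcal H,\nu)$ is the infimum of the $\varepsilon$ for which one procedure has width $\varepsilon$ at every $\mu$ with marginal $\nu$.

The procedure may depend on $\nu$, so it can generate any number of unlabeled samples. The choice $B\equiv1$ gives $W_n\le1$.

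**Definition 2.2.** With independent uniform signs $\sigma_i$, the Rademacher Complexity is
$$R_n(\mathcal H)=\mathbb E\sup_{h\in\mathcal H}\frac1n\sum_{i=1}^n\sigma_ih(X_i).$$
The *Surrogate Rademacher Complexity* is
$$\Gamma_n=\inf\Big\{\sup_{h\in\mathcal H}\nu(|h-\tilde h|)+R_n(\tilde{\mathcal H})\Big\},$$
where the infimum is over all maps $h\mapsto\tilde h$ into $[-1,1]$-valued functions, and $\tilde{\mathcal H}$ is the image of the map.

The quantity $R_n(\mathcal H)$ equals the Expected Rademacher Complexity of the loss class in the $2/n$ normalization of Oneto et al. (2015). Clearly $\Gamma_n\le R_n(\mathcal H)$.

Surrogates remove an elementary source of slack. If $\nu$ is uniform on $N\gg n^2$ points and $\mathcal H$ consists of the indicators of the sets of at most $n$ points, then $R_n(\mathcal H)$ is close to $1/2$, while $\Gamma_n\le n/N$.

### 2.2. What empirical averages can achieve

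**Proposition 2.3.** *The following statements hold.*

1. *$W_n\le2\Gamma_n+3/\sqrt n$.*
2. *Let $\tilde L(h)=\frac1n\sum_if_h(X_i,Y_i)$ for arbitrary bounded functions $f_h$. Then $\sup_\eta\mathbb E\sup_h|\tilde L(h)-L(h)|\ge\Gamma_n/4$.*
3. *If a procedure satisfies $B\ge\hat L_n$, its width at $\eta=0$ is at least $R_n(\mathcal H)/2-1/(2\sqrt n)$.*
4. *If $\mathcal H$ is finite, then $R_n(\mathcal H)\le\Gamma_n+2\log|\mathcal H|/n$.*

**Proof.** (1) By symmetrization and the bounded difference inequality, with probability at least $9/10$,
$$\sup_h|L(\tilde h)-\hat L_n(\tilde h)|\le R_n(\tilde{\mathcal H})+\sqrt{\log 20/(2n)}.$$
Let $B(h)$ be $\hat L_n(\tilde h)+\nu(|h-\tilde h|)/2$ plus the right-hand side.

(2) Write $f_h(x,y)=p_h(x)-yq_h(x)/2$, and let $E$ be the worst expected error. Comparing the biases at $\eta=\pm\operatorname{sign}(q_h-h)$ gives $\nu(|q_h-h|)\le2E$. At $\eta=0$, flipping all labels preserves the law of the sample, and subtracting the two estimates gives $R_n(\{q_h\})\le2E$. Clipping $q_h$ to $[-1,1]$ increases neither quantity, by the contraction inequality.

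(3) At $\eta=0$, the variable $\sup_h[\hat L_n(h)-L(h)]$ has mean $R_n(\mathcal H)/2$. By the bounded difference inequality it is at least its mean minus $1/(2\sqrt n)$ with probability at least $1-e^{-1/2}>1/10$.

(4) Put $\gamma=\sup_h\nu(|h-\tilde h|)$. Lemma A.1, with $b=2$ and $\delta^2=2\gamma$, gives $R_n(\{h-\tilde h\})\le\gamma+2\log|\mathcal H|/n$. Add $R_n(\tilde{\mathcal H})$ and take the infimum. ∎

Statement 3 covers every global or local bound that adds a nonnegative term to the empirical error, however that term uses the unlabeled samples.

## 3. A lower bound with unlimited unlabeled samples

The proof has two steps. Lemma 3.1 shows that a narrow bound limits the number of label distributions that the class can tell apart. Theorem 3.2 applies this at each scale to build surrogates. The ingredients are classical: local packing with Fano's inequality (Birgé, 1983; Yang & Barron, 1999) and chaining with truncation (Talagrand, 2021).

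**Lemma 3.1.** *Let $\varepsilon>W_n$, and let $\eta_1,\dots,\eta_m:\mathcal X\to[-1,1]$ satisfy $\|\eta_i\|^2\le v$. Suppose that for all $i\ne j$ there are $h,h'\in\mathcal H$ with $\nu\big((\eta_i-\eta_j)(h-h')\big)>4\varepsilon$. Then $\log m\le\frac52nv$.*

**Proof.** Assume $m\ge2$, and let $L_i$ be the risk under $\eta_i$. For $i\ne j$, some hypothesis has $|L_i-L_j|>\varepsilon$. The events $\{L_i\le B\le L_i+\varepsilon\text{ on }\mathcal H\}$ are therefore disjoint. A procedure of width $\varepsilon$ thus identifies a uniformly random index with error probability at most $1/10$.

By Fano's inequality, the mutual information between the index and the sample is at least $0.9\log m-0.33\ge0.4\log m$. It is at most the largest relative entropy with respect to the sample law at $\eta=0$, which is at most $n\max_i\|\eta_i\|^2$. ∎

**Theorem 3.2.** *For every countable $\mathcal H$, every $\nu$ and every $n$,*
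$$\Gamma_n\le78\,W_n\log_2(2/W_n),$$
*where the right-hand side is $0$ if $W_n=0$.*

**Proof.** Since $\Gamma_n\le1$, we may assume $W_n<1$. Fix $\varepsilon\in(W_n,1]$ and put
$$\delta_k=4\cdot2^{-k},\qquad b_k=4^{-k}/\varepsilon,\qquad\text{so that}\qquad\delta_k^2/b_k=16\varepsilon .$$

We construct nested partitions $\mathcal A_k$ of $\mathcal H$. Each $A\in\mathcal A_k$ has a center $c_A:\mathcal X\to[-1,1]$ and closed intervals $I_A(x)$ with
$$c_A(x)\in I_A(x)\subseteq[-1,1]\cap[c_A(x)-b_k,\,c_A(x)+b_k].$$
For $h\in A$, let $h^{(k)}(x)$ be the projection of $h(x)$ onto $I_A(x)$. We maintain the property $\|h^{(k)}-c_A\|\le\delta_k$. At $k=0$, take $A=\mathcal H$, $c_A=0$ and $I_A=[-1,1]$.

Given $A\in\mathcal A_k$, suppose that $h_1,\dots,h_m\in A$ satisfy $\|h_i^{(k)}-h_j^{(k)}\|>\delta_k/2$ for $i\ne j$. The functions $\eta_i=(h_i^{(k)}-c_A)/b_k$ take values in $[-1,1]$ and have $\|\eta_i\|^2\le16\varepsilon^24^k$. Projection onto an interval is monotone and 1-Lipschitz, so
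$$\nu\big((\eta_i-\eta_j)(h_i-h_j)\big)\ge\frac{\|h_i^{(k)}-h_j^{(k)}\|^2}{b_k}>4\varepsilon .$$
Lemma 3.1 gives $\log m\le40n\varepsilon^24^k$.

Choose a maximal such family. Split $A$ into sets $A_i$ whose members satisfy $\|h^{(k)}-h_i^{(k)}\|\le\delta_{k+1}$, and put
$$c_{A_i}=h_i^{(k)},\qquad I_{A_i}=I_A\cap[c_{A_i}-b_{k+1},\,c_{A_i}+b_{k+1}].$$
Then $h^{(k+1)}$ is $h^{(k)}$ clipped at distance $b_{k+1}$ from $c_{A_i}$, so the required property is preserved. Since $(z-b)_+\le z^2/(4b)$, we also have
$$\nu(|h^{(k)}-h^{(k+1)}|)\le\frac{\delta_{k+1}^2}{4b_{k+1}}=4\varepsilon .$$

Stop at $k_1=\lceil\log_2(1/\varepsilon)\rceil$, and let $\tilde h$ be the center of the set of $\mathcal A_{k_1}$ containing $h$. As $\delta_{k_1}\le4\varepsilon$,
$$\nu(|h-\tilde h|)\le4\varepsilon k_1+4\varepsilon .$$

Finally, $\tilde h$ is the sum of $k_1$ differences between successive centers. The differences at step $k$ are bounded by $b_k$ and have norm at most $\delta_k$. Their number is at most $|\mathcal A_{k+1}|$, and
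$$\log|\mathcal A_{k+1}|\le\sum_{j\le k}40n\varepsilon^24^j\le54n\varepsilon^24^k .$$
By Lemma A.1 their Rademacher Complexity is at most $54\varepsilon+16\varepsilon$. Hence $\Gamma_n\le74\varepsilon k_1+4\varepsilon\le78\varepsilon\log_2(2/\varepsilon)$. Let $\varepsilon$ decrease to $W_n$. ∎

By Proposition 2.3(4), a finite class also satisfies
$$R_n(\mathcal H)\le78\,W_n\log_2(2/W_n)+2\log|\mathcal H|/n .$$

## 4. Risk bounds that gain the logarithm

We proceed in three steps. Lemma 4.1 shows that, for a family of classes indexed by trees, $\Gamma_n$ pays for every level. Theorem 4.2 gives a simple procedure for the hard loss that pays for a bounded number of levels. Theorem 4.3 refines the construction, reaches the order of Theorem 3.2, and dispenses with unlabeled samples.

Trees are the standard examples separating Sudakov's bound from chaining (Talagrand, 2021). We combine them with the known fact that the energy of a signal can be estimated more accurately than the signal itself (Bickel & Ritov, 1988; Kong & Valiant, 2018).

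### 4.1. Tree classes

An input is a pair $x=(c,u)$, where $c$ is a *cell* and $u$ is a uniform vector of signs, independent of $c$. There are $D$ disjoint groups of cells $C_1,\dots,C_D$, with $|C_k|=d_k$ and $d_{k+1}\ge2d_k$. Each cell in $C_k$ has probability $\lambda_k/n$, where $\lambda_k\ge1$. All hypotheses vanish on any remaining cells.

Hypotheses are indexed by $t=(t_1,\dots,t_D)$, with $t_k\in\{\pm1\}^{C_k}$. The prefix $t_{\le k}$ is a *node* of level $k$, and the empty prefix has level $0$. For $k\ge1$ there are at most $2^{2d_k}\le e^{2d_k}$ nodes of level $k$. A *tree class* consists of the functions
$$h_t(c,u)=a_k\,t_k(c)\,\chi(t_{<k},c,u),\qquad c\in C_k,$$
where $a_k\in(0,1]$ and $\chi$ is $\pm1$-valued. We decompose the correlation by levels:
$$\kappa(h_t)=\sum_{k=1}^D\theta_k(t),\qquad\theta_k(t)=\mathbb E\big[Yh_t(X)\mathbf 1\{c\in C_k\}\big].$$
The term $\theta_k(t)$ depends only on the node $t_{\le k}$.

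**Lemma 4.1.** *If $a_kd_k\sqrt{\lambda_k}/n=\varepsilon$ for all $k$, then $\Gamma_n\ge D\varepsilon/2$.*

**Proof.** Draw the inputs $X_i=(c_i,u_i)$ and the signs $\sigma_i$, and choose $t$ level by level. Once $t_{<k}$ is chosen, put $\sigma_i'=\sigma_i\chi(t_{<k},c_i,u_i)$ for $c_i\in C_k$. Let $t_k(c)$ be the majority of the $\sigma_i'$ in cell $c$, with ties and empty cells decided by fair coins.

Given the inputs, the $\sigma_i'$ are independent uniform signs, because $t_{<k}$ depends only on earlier levels. Hence $t$ is uniform and independent of the inputs. If $N_i$ is the number of inputs in the cell of $X_i$, symmetry gives
$$\mathbb E[\sigma_i\mid X_1,\dots,X_n,t]=w(N_i)\operatorname{sign}h_t(X_i),\qquad w(N)=\frac1N\,\mathbb E\Big|\sum_{j=1}^N\sigma_j\Big| .$$

Khintchine's inequality (Szarek, 1976) gives $(2N)^{-1/2}\le w(N)\le1$. Given $X_i$ with $c_i\in C_k$, the count $N_i-1$ is binomial with parameters $n-1$ and $\lambda_k/n$. By Jensen's inequality, the conditional mean $\omega_k$ of $w(N_i)$ lies in $[1/(2\sqrt{\lambda_k}),1]$.

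Let $V_t=\omega_k\operatorname{sign}h_t$ on the cells of $C_k$, and $V_t=0$ elsewhere. For any surrogates,
$$R_n(\tilde{\mathcal H})\ge\mathbb E\,\frac1n\sum_i\sigma_i\tilde h_t(X_i)=\mathbb E\,\nu(V_t\tilde h_t)\ge\sum_k\frac{\omega_ka_kd_k\lambda_k}n-\sup_h\nu(|h-\tilde h|).$$
Each term of the last sum is at least $\varepsilon/2$. ∎

### 4.2. The hard loss, with a known marginal

**Theorem 4.2.** *Let $n$ be sufficiently large, and let $D$ be the largest integer with $D^{16D}\le n$. There are a finite input space, a marginal $\nu$, a class of $\pm1$-valued hypotheses and a number $\varepsilon\ge1/\sqrt n$ such that*
$$\Gamma_n\ge D\varepsilon/2,\qquad W_n\le25\varepsilon .$$

**Proof.** *The class.* Put $\rho=D^4$, $a_k=1$, $d_k=\rho^{D+k}$ and $\lambda_k=A\rho^{-2k}$. Choose $A$ so that $\sum_kd_k\lambda_k=n$; thus there are no other cells. Then $A\ge n\rho^{-D}$ and $\lambda_k\ge n\rho^{-3D}\ge n^{1/4}$.

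Let $u$ have one coordinate $u_w$ for each node $w$, and put $\chi(w,c,u)=u_w$. Lemma 4.1 applies with $\varepsilon=\rho^D\sqrt A/n\ge1/\sqrt n$.

*The statistics.* Put $m_k=\lfloor\lambda_k/6\rfloor\ge\lambda_k/7$. Except with probability at most $n\exp(-n^{1/4}/8)$, every cell of $C_k$ contains at least $3m_k$ samples, for every $k$. Condition on the cells of all samples, and assume that this holds. In each cell, split the first $3m_k$ samples into three equal blocks.

For a node $w$ of level $k-1$, a cell $c\in C_k$ and $b\in\{1,2,3\}$, define
$$z_c(w)=\sqrt{m_k}\;\mathbb E[Yu_w\mid c],\qquad Z^b_c(w)=\frac1{\sqrt{m_k}}\sum_{i\text{ in block }b\text{ of }c}Y_i\,u_{i,w}.$$
For fixed $w$, the errors $G^b_c=Z^b_c-z_c$ are independent, and Hoeffding's lemma gives $\mathbb Ee^{sG_c^b}\le e^{s^2/2}$. Put
$$e(w)=|z(w)|^2/d_k,\qquad\hat e(w)=\langle Z^1(w),Z^2(w)\rangle/d_k .$$
With $\gamma_k=\varepsilon\sqrt{\lambda_k/m_k}\le3\varepsilon$, we have
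$$\theta_k(t)=\gamma_k\frac{\langle t_k,z(t_{<k})\rangle}{d_k},\qquad|\theta_k(t)|\le3\varepsilon\sqrt{e(t_{<k})}.\tag{1}$$
The functions $u_w$ are orthonormal, so Bessel's inequality gives
$$\sum_{w\text{ of level }k-1}e(w)\le m_k\le n.\tag{2}$$

*Screening.* Let $k\ge2$, and apply Lemma A.2 with $x=3d_{k-1}=3d_k/\rho$ to each node of level $k-1$. Except with total probability at most $6De^{-d_1}$, all nodes of levels $1,\dots,D-1$ satisfy
$$|\hat e-e|\le2\sqrt{6e/\rho}+2\sqrt{3/\rho}\le\frac e2+\frac5{D^2}.$$

Call such a node *flagged* if $\hat e\ge8/D^2$. A flagged node has $e\ge2/D^2$, and an unflagged one has $e\le26/D^2$. Let $\Lambda_k$ be the set of nodes of level $k$ that are flagged or have a flagged descendant. Then $\Lambda_D$ is empty, and (2) gives $|\Lambda_k|\le nD^3$.

*The estimate.* Let $k_0(t)$ be the first $k\ge1$ with $t_{\le k}\notin\Lambda_k$, and put
$$\tilde\kappa(t)=\sum_{k\le k_0(t)}\hat\theta_k(t),\qquad\hat\theta_k(t)=\gamma_k\frac{\langle t_k,Z^3(t_{<k})\rangle}{d_k}.$$
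For each node,
$$\mathbb P(|\hat\theta_k-\theta_k|>s\varepsilon)\le2e^{-s^2d_k/18},$$
also conditionally on the first two blocks, which determine the lists. We use this with $s=8$ for all nodes and with $s=1/D$ for the listed nodes. The total failure probability is at most
$$2De^{-d_1}+2nD^4e^{-d_1/(18D^2)}.$$
This tends to zero, because $d_1\ge D^{4D}$ and $n<(D+1)^{16(D+1)}$.

On the remaining event, the levels below $k_0$ contribute an error of at most $\varepsilon$ in total, and level $k_0$ contributes at most $8\varepsilon$. For $k>k_0$ the node $t_{<k}$ is unflagged, so by (1) the omitted levels contribute at most $3\sqrt{26}\,\varepsilon<16\varepsilon$. Thus $|\tilde\kappa(t)-\kappa(h_t)|\le25\varepsilon$ for all $t$, with probability tending to one uniformly in $\eta$. The bound
$$B(h_t)=\frac{1-\tilde\kappa(t)}2+\frac{25\varepsilon}2$$
has width $25\varepsilon$. ∎

### 4.3. The soft loss, without unlabeled samples

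In the preceding construction, each omitted level leaves an error of order $\varepsilon\rho^{-1/4}$. This forces $\rho$ to grow with $D$, and costs the factor $\log\log n$. We now arrange for the error of an omitted level to decay geometrically with its distance from $k_0$, so that $\rho$ can be a constant.

We also test the marginal before relying on it, as in testable learning (Rubinfeld & Vasilyan, 2023).

**Theorem 4.3.** *Let $\rho=2^{17}$. There is a universal $n_0$ with the following property. For every $n\ge n_0$ and every integer $1\le D\le\log n/(5\log\rho)$, there are a finite space $\mathcal X$ with uniform distribution $\nu$, a finite class $\mathcal H$, a number $\varepsilon\in[\rho^{-D}/4,\rho^{-D}/2]$, and a procedure using only the $n$ labeled samples, such that:*

1. *$D\varepsilon/2\le\Gamma_n(\mathcal H,\nu)\le R_n(\mathcal H)\le D\varepsilon$.*
2. *For every distribution on $\mathcal X\times\mathcal Y$, with probability at least $1-1/n$, $L\le B$ on $\mathcal H$.*
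3. *For every distribution with marginal $\nu$, with probability at least $1-1/n$, $L\le B\le L+24\varepsilon$ on $\mathcal H$.*

**Proof.** *Step 1: the class.* Let $\mathcal X=\{1,\dots,n\}\times\{\pm1\}^D$, so that $\lambda_k=1$. Put
$$d=\lfloor n\rho^{-D}/2\rfloor,\qquad d_k=\rho^kd,\qquad a_k=\rho^{-k},\qquad\varepsilon=d/n .$$
Then $\sum_kd_k\le n$ and $\varepsilon\ge n^{-1/5}/4$.

For each node $w$ of positive level and each cell $c$, fix a bit $\beta(w,c)\in\{0,1\}$. For $s\in\{0,1\}^{K-1}$ write $\chi_s(u)=\prod_{k<K}u_k^{s_k}$. For $c\in C_K$, define
$$h_t(c,u)=\rho^{-K}t_K(c)\,\chi_s(u),\qquad\text{where }s_k=\beta(t_{\le k},c).$$
This is a tree class. Lemma 4.1 gives the first inequality in statement 1. The last one holds because $|h_t|$ does not depend on $t$ and has mean $D\varepsilon$.

For $c\in C_K$ and a node $w$ of level $K-j\ge1$, with $j\ge1$, let
$$S(w,c)=\{s\in\{0,1\}^{K-1}:\ s_k=\beta(w_{\le k},c)\text{ for all }k\le K-j\}.$$
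This set has $2^{j-1}$ elements. For a given cell, the sets belonging to two nodes of the same level are equal or disjoint. We choose the bits to have the following property.

> **(P)** Let $k\ge1$, $k+2\le K\le D$ and $j=\lfloor(K-k)/2\rfloor$. If two nodes $w,w'$ of level $K-j$ have different ancestors at level $k$, then $S(w,c)=S(w',c)$ for at most $2^{-j}d_K$ cells $c\in C_K$.

Choose the bits independently and uniformly. The two nodes have different prefixes at each of the levels $k,\dots,K-j$, and there are at least $j+1$ such levels. Equality therefore holds in each cell independently, with probability at most $2^{-j-1}$. By Chernoff's bound, a given pair violates (P) with probability at most
$$\exp(-2^{-j}d_K/6)\le e^{-5d_{K-j}}.$$
There are at most $e^{4d_{K-j}}$ pairs for each $(k,K)$, and $D^2e^{-d}<1$ for large $n$. Hence suitable bits exist.

*Step 2: few nodes have an energetic descendant.* Consider a distribution with marginal $\nu$. Put $\hat\eta(c,s)=\mathbb E[Y\chi_s(u)\mid c]$. Bessel's inequality gives $\sum_s\hat\eta(c,s)^2\le1$. For a node $w$ of level $K-j$, define
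$$e_K(w)=\frac1{d_K}\sum_{c\in C_K}\ \sum_{s\in S(w,c)}\hat\eta(c,s)^2 .$$
We always have $|\theta_K(t)|\le\varepsilon$. For every $t$ extending $w$, the Cauchy–Schwarz inequality gives
$$|\theta_K(t)|\le\varepsilon\sqrt{e_K(w)}.\tag{3}$$

Take $k,K,j$ as in (P). Suppose that the nodes $w_1,\dots,w_m$ of level $K-j$ have distinct ancestors at level $k$, and that $e_K(w_a)\ge2\cdot2^{-j/2}$ for all $a$. Let $M_c$ be the largest number of the sets $S(w_a,c)$ that coincide. Then $M_c^2$ is at most the number of ordered pairs $(a,b)$ with $S(w_a,c)=S(w_b,c)$. By Bessel's inequality, Jensen's inequality and (P),
$$2m\,2^{-j/2}\le\sum_ae_K(w_a)\le\frac1{d_K}\sum_{c\in C_K}M_c\le\sqrt{m+m^22^{-j}} .$$
It follows that
$$m\le2^j.\tag{4}$$

*Step 3: the procedure.* Apply the test of Lemma A.3 to the inputs, with distance $\varepsilon$ and error probability $1/(2n)$. The sample is large enough for $n\ge n_0$, because $|\mathcal X|\le n^{1+1/85}$ and $\varepsilon^{-2}\le16n^{2/5}$. Also draw an independent Poisson variable $N$ with mean $n/4$. If the test rejects or $N>n/2$, return $B\equiv1$.

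Otherwise use the first $N$ samples for screening. If a cell $c\in C_K$ contains at least two of them, let $(u,y)$ and $(u',y')$ be the first two, and put
$$Z_c(w)=yy'\sum_{s\in S(w,c)}\chi_s(u)\chi_s(u').$$
For the other cells put $Z_c(w)=0$. Let $p=1-\frac54e^{-1/4}>1/40$ be the probability that a Poisson variable of mean $1/4$ is at least two. Define
$$\hat e_K(w)=\frac1{p\,d_K}\sum_{c\in C_K}Z_c(w).$$
A node $w$ of level $K-j$ is *flagged for $K$* if $\hat e_K(w)\ge3\cdot2^{-j/2}$.

A node of level $k$ belongs to $\Lambda_k$ if, for some $K$ with $k+2\le K\le D$, one of its descendants at level $K-\lfloor(K-k)/2\rfloor$ is flagged for $K$. In particular, $\Lambda_D$ is empty. Let $k_0(t)$ be the first $k\ge1$ with $t_{\le k}\notin\Lambda_k$.

Let $\hat\theta_k(t)$ be the average of $Yh_t(X)\mathbf 1\{c\in C_k\}$ over the last $\lceil n/2\rceil$ samples. Return
$$B(h_t)=\frac{1-\tilde\kappa(t)}2+12\varepsilon,\qquad\tilde\kappa(t)=\sum_{k<k_0(t)}\hat\theta_k(t).$$

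*Step 4: accuracy near the uniform marginal.* Let the marginal of $\mu$ be within total variation distance $\varepsilon$ of $\nu$. We show that, with probability at least $1-1/(2n)$, we have $N\le n/2$ and
$$|\tilde\kappa(t)-\kappa_\mu(h_t)|\le24\varepsilon\qquad\text{for all }t.\tag{5}$$

Let $\mu_0$ have marginal $\nu$ and the same conditional law of the label as $\mu$. Below, $\theta_k$ and $e_K$ refer to $\mu_0$. Couple the sample with a *reference sample* from $\mu_0$, using independent pairs that differ with probability at most $\varepsilon$. Except with probability at most $e^{-d/3}+e^{-n/12}$, at most $2d$ pairs differ and $N\le n/2$.

First compute $\hat e_K(w)$ from the first $N$ points of the reference sample, extending it independently if necessary. By Poissonization, the variables $Z_c(w)/p$ are independent over the cells. They are bounded by $20\cdot2^j$ in absolute value, and their average has mean $e_K(w)$. Hoeffding's inequality bounds the probability of an error above $2^{-j/2}/2$ by
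$$2\exp\Big(-\frac{d_K}{3200\cdot8^j}\Big)\le2e^{-3d_{K-j}} .$$
The union over all $K$ and $w$ has probability at most $2D^2e^{-d}$.

Replacing one sample changes at most two of the $Z_c(w)$, each by at most $2^j$. Replacing $2d$ samples thus changes $\hat e_K(w)$ by at most $160\cdot2^j\rho^{-K}\le2^{-j/2}/2$. The statistics of the actual sample therefore satisfy
$$|\hat e_K(w)-e_K(w)|\le2^{-j/2}\qquad\text{for all }K\text{ and }w .$$
Flagged nodes have $e_K\ge2\cdot2^{-j/2}$, so (4) gives $|\Lambda_k|\le D2^D$. Unflagged nodes have $e_K\le4\cdot2^{-j/2}$.

Fix $t$. For $K\ge k_0+2$ and $j=\lfloor(K-k_0)/2\rfloor$, the prefix of $t$ at level $K-j$ is not flagged for $K$. Each $j\ge1$ arises from at most two values of $K$. By (3), the omitted levels satisfy
$$\sum_{K\ge k_0}|\theta_K(t)|\le2\varepsilon+4\varepsilon\sum_{j\ge1}2^{-j/4}<23.2\,\varepsilon .$$

The lists are independent of the last $\lceil n/2\rceil$ reference samples. By Hoeffding's inequality, the reference version of $\hat\theta_k$ is within $\rho^{-k}\varepsilon$ of $\theta_k$ for all listed nodes, except with probability at most $2D^22^De^{-n\varepsilon^2/4}$. These errors add up to at most $\varepsilon/(\rho-1)$.

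Since $|h_t|\le1/\rho$, returning to the actual sample changes $\tilde\kappa(t)$ by at most $8\varepsilon/\rho$. Likewise, $|\kappa_\mu(h_t)-\kappa_{\mu_0}(h_t)|\le2\varepsilon/\rho$. Adding the errors proves (5). Since $d\ge n^{4/5}/4$ and $n\varepsilon^2\ge n^{3/5}/16$, the failure probabilities add up to at most $1/(2n)$ for $n\ge n_0$.

*Step 5: conclusion.* If the marginal is farther than $\varepsilon$ from $\nu$, the test rejects with probability at least $1-1/(2n)$, and $B\equiv1$ is valid. Otherwise (5) makes $B$ valid, whatever the outcome of the test. This proves statement 2. If the marginal is $\nu$, then with probability at least $1-1/n$ the test accepts, $N\le n/2$ and (5) holds. This proves statement 3. ∎

The classes of Theorem 4.3 satisfy $W_n\le24\varepsilon$ and $\log_2(2/(24\varepsilon))\le17D$. Since $x\log_2(2/x)$ increases on $(0,1/2]$, they satisfy
$$\Gamma_n\ge\frac1{816}\,W_n\log_2(2/W_n).$$
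Theorem 3.2 is therefore sharp up to a constant.

**Corollary 4.4.** *There is a universal $c>0$ such that, for all sufficiently large $n$,*
$$c\log n\le\sup_{\mathcal H,\nu}\frac{\Gamma_n(\mathcal H,\nu)}{W_n(\mathcal H,\nu)+1/n}\le78\log_2(2n).$$
*For $\pm1$-valued classes, the supremum is at least $c\log n/\log\log n$.*

**Proof.** Theorem 3.2 and the monotonicity just used give the upper bound. Theorem 4.3, with the largest admissible $D$, gives the first lower bound. Theorem 4.2, where $D\sim\log n/(16\log\log n)$, gives the second. In both cases $\varepsilon\ge1/n$. ∎

## 5. Conclusions

For the worst distribution of the labels, the largest possible gain over the Surrogate Rademacher Complexity has order $\log n$. Unlimited unlabeled samples cannot increase this order, and for the soft loss it is attained without them. By Proposition 2.3, the same gain is obtained, in our examples, over every estimate given by an empirical average. It is also obtained over every global or local bound that adds a nonnegative term to the empirical error.

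The results have three limits. The lower bound concerns the width over the whole class, so it does not exclude larger gains for favorable labels or for hypotheses of small risk. The constructions are asymptotic, with large constants and no claim of computational efficiency. For the hard loss, a factor $\log\log n$ between the two bounds remains open.

## Appendix A. Auxiliary results

**Lemma A.1.** *If $\mathcal F$ consists of at most $N$ functions with $|f|\le b$ and $\|f\|\le\delta$, then $R_n(\mathcal F)\le b\log N/n+\delta^2/b$.*

**Proof.** Since $\cosh z\le1+z^2$ on $[-1,1]$, we have $\mathbb E\exp\big(\sum_i\sigma_if(X_i)/b\big)\le\exp(n\delta^2/b^2)$. Sum over $f$ and apply Jensen's inequality. ∎

**Lemma A.2.** *Let $G,G'\in\mathbb R^d$ have $2d$ independent coordinates, each satisfying $\mathbb Ee^{sG_c}\le e^{s^2/2}$ for all $s$. For $z\in\mathbb R^d$ and $0<x\le d/2$, with probability at least $1-6e^{-x}$,*
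$$\big|\langle z+G,z+G'\rangle-|z|^2\big|\le2|z|\sqrt{2x}+2\sqrt{dx}.$$

**Proof.** Each linear term exceeds $|z|\sqrt{2x}$ in absolute value with probability at most $2e^{-x}$. For a standard normal variable $g$ and $s^2\le1/2$,
$$\mathbb Ee^{sG_cG_c'}\le\mathbb Ee^{s^2G_c^2/2}=\mathbb Ee^{sgG_c}\le(1-s^2)^{-1/2}\le e^{s^2}.$$
Chernoff's method with $s=\pm\sqrt{x/d}$ bounds $|\langle G,G'\rangle|$ by $2\sqrt{dx}$, except with probability at most $2e^{-x}$. ∎

**Lemma A.3** (Diakonikolas, Gouleakis, Peebles, & Price, 2018). *There is a universal $C$ such that $C\varepsilon^{-2}\big(\sqrt{M\log(1/\delta)}+\log(1/\delta)\big)$ samples suffice for a test on an $M$-point set with the following guarantees. It accepts the uniform distribution with probability at least $1-\delta$. It rejects each distribution at total variation distance greater than $\varepsilon$ from uniform with probability at least $1-\delta$.*
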